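# CROSS-VALIDATING THE WHOLE WEIGHT FUNCTION OF A NEAREST NEIGHBOR REGRESSION ESTIMATE

Claude

*Autonomous unpublished manuscript*

We let leave-one-out cross-validation choose all the weights of a nearest neighbor estimate, requiring only that they be nonnegative, nonincreasing and sum to one. For normal errors, a bounded regression function and any design, the expected leave-one-out loss exceeds that of the best weights by $O(n^{-3/4}(\log n)^{1/2})$, uniformly in the dimension. No estimate improves this order when the dimension is unrestricted, and the exponent $3/4$ is already optimal on the line. We give extensions to sub-Gaussian errors and to random designs with a density, and find the limit of the selected weights for smooth nonconstant functions on a periodic grid.

*Key words and phrases.* Cross-validation, nearest neighbor estimates, monotone weights, stacking, oracle inequality.

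## 1. Introduction

Let $x_1,\dots,x_n$, $n\ge3$, be distinct points of $R^p$, at which we observe

$$y_i=f(x_i)+\varepsilon_i,\qquad i=1,\dots,n. \tag{1.1}$$

Write $\mathbf y,\mathbf f,\varepsilon$ for the corresponding vectors. Let $x_{i(j)}$ be the $j$th nearest neighbor of $x_i$ among the *other* points, with ties broken in any fixed way. For $w\in R^{n-1}$ define the matrix $M(w)$ by $[M(w)\mathbf y]_i=\sum_jw_jy_{i(j)}$, and put

$$\mathscr W=\{w:\ w_1\ge\dots\ge w_{n-1}\ge0,\ \textstyle\sum_jw_j=1\}.$$

Li (1984) proved that cross-validation is consistent when it selects from a prescribed list of $n$ such weight functions, for instance the uniform or the triangular ones. His bounds for the two cross terms of the criterion use nothing about the list except that the weights are monotone and sum to one. This suggests discarding the list. Let $\hat w$ attain

$$\min_{w\in\mathscr W}\ n^{-1}\|\mathbf y-M(w)\mathbf y\|^2. \tag{1.2}$$

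What does it cost to choose $n-2$ tuning parameters in this way, and which weights are chosen?

Let $a_k$ be the uniform weight vector on the first $k$ ranks, and $A_k=M(a_k)$. Each $w\in\mathscr W$ is a mixture $\sum_k\alpha_ka_k$, with $\alpha_k=k(w_k-w_{k+1})$ and $w_n=0$. Thus (1.2) is a convex quadratic program. It combines all the unweighted estimates by stacking, or jackknife model averaging (M. Stone, 1974; Breiman, 1996; Hansen and Racine, 2012). We use the losses

$$L(w)=n^{-1}\|\mathbf f-M(w)\mathbf y\|^2,\qquad \mathscr L(w)=\int(\hat f_w-f)^2\,d\mu .$$

The first is the leave-one-out loss of Li (1984, (1.4)). The second applies to a design drawn from $\mu$. In it, $\hat f_w(x)$ gives weight $w_j$ to the $j$th nearest of all $n$ observations.

For selection from a list, Li (1987) and Andrews (1991) proved asymptotic optimality under growth conditions on the minimal risk. Azadkia (2019) bounded the excess risk of the cross-validated $k$ by $O((\log n/n)^{1/2})$. For mixtures, the closest results concern convex aggregation (Tsybakov, 2003; Bellec, 2018; Peng, 2026). Theorem 3 of Peng applies to (1.2) and gives the remainder $(\log n/n)^{1/2}$, with a constant depending on $\max_k\|A_k\|$. That order cannot be improved for general families of $n$ linear estimates. Samworth (2012) found the asymptotically best nonnegative weights in smooth classification problems.

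Our conditions are the following.

(C.1) $|f|\le B$.

(C.2) $\varepsilon_i=\sigma_i\zeta_i$ with $0\le\sigma_i\le\sigma$, where the $\zeta_i$ are independent, have mean 0 and variance 1, and satisfy $E\exp(\zeta_i^2/\kappa^2)\le2$.

(C.3) (For random designs only.) The pairs $(x_i,y_i)$ are i.i.d., the law $\mu$ of $x_i$ has a density, and (C.2) holds given the design.

Let $\gamma$ be the largest column sum of the matrices $A_k$. A point is among the first $k$ neighbors of at most $5^pk$ others (C. Stone, 1977; Li, 1984, Lemma 2.2 and its proof). Hence $1\le\gamma\le\min(n,5^p)$. Put $\Lambda=1$ for normal errors and $\Lambda=1+\log\gamma$ otherwise. Write $\ell=\lceil\log n\rceil$ and $B_n=B\ell+\sigma\ell^{1/2}$. We shall prove that under (C.1) and (C.2),

$$E\{L(\hat w)-\min_{\mathscr W}L(w)\}\le C(\Lambda\sigma)^{3/2}B_n^{1/2}\,n^{-3/4}, \tag{1.3}$$

and that under (C.1) and (C.3), for $0<\delta\le1$,

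$$E\mathscr L(\hat w)\le(1+\delta)\min_{\mathscr W}E\mathscr L(w)+C\delta^{-1}(B+\sigma)^2\ell^5\,n^{-3/4}. \tag{1.4}$$

In this section and the next, positive constants $c,C$ depend only on $\kappa$, and also on $p$ when the design is random. Neither bound requires continuity of $f$ or evenness of the design.

Section 3 shows that no estimate can improve the exponent $3/4$ in either bound. For normal errors and unrestricted dimension, (1.3) is optimal for large $n$ up to an absolute constant. Section 4 shows that for smooth nonconstant $f$ on a periodic grid, with equal variances, $\hat w$ converges to the optimal shape of Epanechnikov (1969) and Samworth (2012).

The proof of (1.3) rests on two statements. Put

$$\Phi(u)=2\langle\varepsilon,M(u)\mathbf y\rangle-\|M(u)\mathbf y\|^2 .$$

Unmarked norms are Euclidean or operator norms.

**(S.1)** If $\|u\|_1\le10$ and $\|M(u)\|\le16\gamma^{1/2}$, then $E\exp\{c\,\Phi(u)/(\Lambda\sigma)^2\}\le1$.

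**(S.2)** For each $D=2^q$, $q=0,1,\dots$, there is a set $\mathscr N\subset R^{n-1}$, depending only on $n$ and $D$, with $\log\#\mathscr N\le C\ell(D+\ell)$ and the following properties. Every $v\in\mathscr N$ satisfies

$$\|v\|_1\le5,\qquad\|M(v)\|\le8\gamma^{1/2},\qquad v=\textstyle\sum_k\beta_ka_k\ \text{ with }\sum_k|\beta_k|\le4q+3 .$$

Every $w\in\mathscr W$ is the mean of a random element $\tilde w$ of $\mathscr N$ such that

$$\operatorname{Var}\langle\tilde w,z\rangle\le14(2b+\xi/\ell)^2/(\ell D^3)$$

whenever $z\in R^{n-1}$ and $b,\xi\ge0$ satisfy

$$|\langle a_k-a_{k'},z\rangle|\le b\|a_k-a_{k'}\|_1+\xi\|a_k-a_{k'}\|\quad\text{for all }k,k'. \tag{1.5}$$

We deduce (1.3) now. Since $M(\hat w)\mathbf y$ is the projection of $\mathbf y$ on a convex set, every $w\in\mathscr W$ satisfies

$$\|\mathbf y-M(w)\mathbf y\|^2\ge\|\mathbf y-M(\hat w)\mathbf y\|^2+\|M(\hat w-w)\mathbf y\|^2 .$$

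By (1.1), this says that $n\{L(\hat w)-L(w)\}\le\Phi(\hat w-w)$.

Each vector $z=(y_{i(1)},\dots,y_{i(n-1)})$ satisfies (1.5) with $b=B$ and

$$\xi=\max_{i,\ k\ne k'}|[(A_k-A_{k'})\varepsilon]_i|\,/\,\|a_k-a_{k'}\| .$$

This is a maximum of at most $n^3$ sub-Gaussian variables, so $E\xi^2\le C\sigma^2\ell$. Given the data, randomize $\hat w$ and $w$ independently by (S.2). Since $\Phi$ is quadratic, its mean falls by exactly the sum of the variances. Therefore

$$\Phi(\hat w-w)\le\max_{v,v'\in\mathscr N}\Phi(v-v')+28n(2B+\xi/\ell)^2/(\ell D^3).$$

By (S.1) and Jensen's inequality, the left side of (1.3) is at most

$$C(\Lambda\sigma)^2(\ell D+\ell^2)/n+CB_n^2/(\ell D)^3 .$$

Take the smallest $D$ with $\ell D\ge n^{1/4}\{B_n/(\Lambda\sigma)\}^{1/2}$. The term $(\Lambda\sigma)^2\ell^2/n$ is absorbed because $\Lambda\le1+\ell$ and $B_n\ge\sigma$. This gives (1.3).

Statement (S.2) is a multilevel form of Maurey's sampling argument (Pisier, 1981), modeled on entropy bounds for convex hulls (Ball and Pajor, 1990; Carl, 1997). Those bounds suggest the exponent $3/4$ as an upper bound for weights fitted on an independent sample. The randomization of both $\hat w$ and $w$ also appears in Peng (2026). The role of (S.1) is to permit reuse of the sample, even when one observation is a near neighbor of all the others.

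## 2. Oracle inequalities

We need a determinant inequality that involves only the eigenvalues of a matrix, and not its norm. Both lemmas of this section are proved in the Appendix.

**LEMMA 2.1.** *Let $N$ be a real square matrix with trace zero whose eigenvalues have modulus at most $T$. For $|s|\le1/2$, the matrix $I-sT^{-1}(N+N')+T^{-2}N'N$ is positive definite and has determinant at least 1.*

**PROOF OF (S.1).** Let $\Sigma=\operatorname{diag}(\sigma_i/\sigma)$ and $N=\Sigma M(u)\Sigma$. Write

$$g=\sigma^{-1}\Sigma M(u)\mathbf y=\mathbf b+N\zeta,$$

where $\mathbf b$ is nonrandom. Then

$$\sigma^{-2}\Phi(u)\le F:=2\langle\zeta,g\rangle-\|g\|^2=\|\zeta\|^2-\|\zeta-g\|^2 .$$

The matrix $N$ has zero diagonal and absolute row sums at most 10. So Lemma 2.1 applies to $N$ and to $N'$ for every $T\ge10$.

Suppose first that $\zeta$ is normal, and let $t=1/200$. The polynomial

$$\|\zeta\|^2-2tF=(1-2t)\|\zeta\|^2+2t\|\zeta-g\|^2$$

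is nonnegative, and its quadratic part has matrix $I-2t(N+N')+2tN'N$. By Lemma 2.1 with $T=10$ and $s=1/10$, this matrix has determinant at least 1. Completing the square in the normal integral gives $Ee^{tF}\le1$.

In general, put $\Lambda_1=1+\log(1+\|N\|^2)$ and $T=\max(10,5\Lambda_1)\le C\Lambda$. Define

$$K=(I+T^{-2}NN')^{-1},\qquad \nu=\operatorname{tr}(I-K).$$

Then $0\le K\le I$, $N'KN\le T^2I$ and $\operatorname{tr}(N'KN)=T^2\nu$. Lemma 2.1 for $N'$ and the concavity of $\log\det$ give

$$0\le\log\det\{K^{-1}-(2T)^{-1}(N+N')\}\le\log\det K^{-1}-T^{-1}\operatorname{tr}(KN).$$

Since $\log(1+x)\le\{1+\log(1+x)\}x/(1+x)$ for $x\ge0$, we have $\log\det K^{-1}\le\Lambda_1\nu$. Hence

$$\operatorname{tr}(KN)\le T\Lambda_1\nu\le T^2\nu/5. \tag{2.1}$$

Now $F$ is at most

$$F^*=\|\zeta\|^2-(\zeta-g)'K(\zeta-g)=\zeta'G\zeta+\langle\mathbf d,\zeta\rangle-\mathbf b'K\mathbf b,$$

where $G=I-K+2KN-N'KN$ and $\mathbf d=2(I-N')K\mathbf b$. Put $\eta=\mathbf b'K\mathbf b+T^2\nu$. By (2.1), $EF^*\le-\eta/2$. The properties of $K$ also give

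$$\|G\|\le(1+T)^2,\qquad\|G\|_F^2\le(1+T)^4\nu,\qquad\|\mathbf d\|^2\le4(1+T)^2\mathbf b'K\mathbf b,$$

where $\|\cdot\|_F$ is the Frobenius norm.

The Hanson–Wright inequality (Rudelson and Vershynin, 2013), in exponential form, states that

$$\log E\exp\{t(\zeta'G\zeta-\operatorname{tr}G)\}\le Ct^2\|G\|_F^2\quad\text{when }|t|\,\|G\|\le c.$$

Combine it with the sub-Gaussian bound for $\langle\mathbf d,\zeta\rangle$ by the Cauchy–Schwarz inequality. For $0<t\le c/T^2$ we obtain

$$\log Ee^{tF^*}\le-t\eta/2+Ct^2T^2\eta .$$

This is nonpositive when $tT^2$ is below a sufficiently small constant. □

**PROOF OF (S.2).** For $k<k'$,

$$\|a_k-a_{k'}\|_1=2(1-k/k')\le2\log(k'/k),\qquad\|a_k-a_{k'}\|^2=1/k-1/k'. \tag{2.2}$$

For $0\le r\le2q$, partition $\{1,\dots,n-1\}$ into cells according to the values of $\lfloor2^r\log k\rfloor$ and $\lfloor4^r\ell^2/k\rfloor$. These functions are monotone and take at most $\ell2^r$ and $2\ell2^r$ values. So there are at most $3\ell2^r$ cells, and the partitions are nested.

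Let $\pi_r(k)$ be the least element of the cell of $k$, and let $\pi_{2q+1}(k)=k$. Then $a_k=\sum_{r=0}^{2q+1}v_r(k)$, where

$$v_0(k)=a_{\pi_0(k)},\qquad v_r(k)=a_{\pi_r(k)}-a_{\pi_{r-1}(k)}\quad(r\ge1).$$

By (2.2), $\|v_r(k)\|_1\le2^{2-r}$ and $\|v_r(k)\|\le2^{1-r}/\ell$ for $r\ge1$. Choose the sample sizes

$$m_0=\ell^3D^4,\qquad m_r=\begin{cases}\ell D\,8^{q-r},&1\le r\le q,\\ \ell D\,2^{q-r},&q<r\le2q,\end{cases}\qquad m_{2q+1}=\ell .$$

Let $\mathscr N$ consist of all vectors

$$\sum_{r=0}^{2q+1}m_r^{-1}\sum_{s=1}^{m_r}v_r(k_{rs}),\qquad 1\le k_{rs}<n. \tag{2.3}$$

The bounds on $\|v\|_1$ and $\sum|\beta_k|$ follow at once. For $r\ge1$, the absolute row and column sums of $M(v_r(k))$ are at most $2^{2-r}$ and $2\gamma$. Schur's test bounds its norm by $(2^{3-r}\gamma)^{1/2}$, and likewise gives $\|A_k\|\le\gamma^{1/2}$. Summing, $\|M(v)\|\le8\gamma^{1/2}$.

The number of multisets of size $m$ from $J$ objects is at most

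$$\min\{(e+em/J)^J,\ (e+eJ/m)^m\}.$$

Thus a level $1\le r\le2q$ contributes at most $C\ell D\,2^{-|r-q|}(1+|r-q|)$ to $\log\#\mathscr N$. Level 0 contributes at most $3\ell\log(e+e\ell^2D^4)$, and the last level at most $\ell\log n$. The total is at most $C\ell(D+\ell)$.

Given $w=\sum\alpha_ka_k$, define $\tilde w$ by drawing the $k_{rs}$ in (2.3) independently from $\alpha$. Its mean is $w$. Put $Y=2b+\xi/\ell$. By (1.5), $|\langle v_r(k),z\rangle|\le2^{1-r}Y$ for $r\ge1$, while $\langle v_0(k),z\rangle$ varies by at most $\ell Y$. Therefore

$$\operatorname{Var}\langle\tilde w,z\rangle\le\frac{Y^2}{\ell D^3}\Big(1+4\sum_{r=1}^{2q}2^{-|r-q|}+1\Big)\le\frac{14Y^2}{\ell D^3}.\qquad\square$$

Inequality (1.4) follows from (1.3), applied given the design, and one more statement.

**(S.3)** Under (C.1) and (C.3), for $0<\delta\le1$ and nonrandom $w\in\mathscr W$,

$$EL(w)\le E\mathscr L(w)+C(B+\sigma)^2\ell/n,$$

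$$E\mathscr L(\hat w)\le(1+\delta)EL(\hat w)+C\delta^{-1}(B+\sigma)^2\ell^5n^{-3/4}.$$

For this we use the following lemma. Here $\tau$ is uniform on $\{-1,1\}^n$, and $\tau^j$ is $\tau$ with its $j$th sign reversed.

**LEMMA 2.2.** *For $i\le n$ and $s=\pm1$, let $e_{is}(\tau)$ be a function that does not depend on $\tau_i$. Suppose that $|e_{is}|\le a$ and $|e_{is}(\tau)-e_{is}(\tau^j)|\le\Gamma_{is,j}$, where the $2n\times n$ matrix $\Gamma$ has row and column sums at most $a$. Put $U=\sum_ie_{i,\tau_i}^2$ and $V=\sum_ie_{i,-\tau_i}^2$. Then, with an absolute constant $c>0$,*

$$E\exp[c\delta a^{-2}\{V-(1+\delta)U\}]\le1,\qquad0<\delta\le1 .$$

**PROOF OF (S.3).** Draw $2n$ independent observations $(x_i^s,y_i^s)$ and independent signs $\tau$. Take those with $s=\tau_i$ as the sample. Let $b=B+\max|y_i^s|$, so that $Eb^2\le C(B+\sigma)^2\ell$.

Let $\hat f_w^{-i}$ be the estimate without the $i$th observation. Deleting the observation of rank $r$ changes $\hat f_w(x)$ by at most $\sum_{k\ge r}2b\alpha_k/k=2bw_r$. Hence, for all $w\in\mathscr W$,

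$$\Big|n\mathscr L(w)-\sum_i\int(\hat f_w^{-i}-f)^2d\mu\Big|\le4b^2. \tag{2.4}$$

This proves the first inequality. Now put

$$U(w)=nL(w),\qquad V(w)=\sum_i(\hat f_w^{-i}-f)^2(x_i^{-\tau_i}).$$

The unused observations are independent of the sample, so (2.4) gives $nE\mathscr L(\hat w)\le EV(\hat w)+4Eb^2$. It is enough to prove that, given the $2n$ observations,

$$E_\tau\sup_{\mathscr W}\{V(w)-(1+\delta)U(w)\}\le Cb^2\delta^{-1}\ell^4n^{1/4}. \tag{2.5}$$

Let $\mathscr C_{isk}$ consist of the $\min(64\ell k,2n-2)$ points nearest to $x_i^s$ among the points $x_j^{\pm}$, $j\ne i$. Let $\Omega$ be the event that each $\mathscr C_{isk}$ contains at least $k$ sample points. A set of size $2n-2$ always does. A set of size $64\ell k$ meets at least $32\ell k$ pairs $\{x_j^+,x_j^-\}$, and so fails with probability at most $e^{-4\ell k}$ by Hoeffding's inequality. Thus $P(\Omega^c)\le2n^{-2}$. Since $V(w)\le nb^2$, we may disregard $\Omega^c$.

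Fix $v=\sum\beta_ka_k\in\mathscr N$, taking the smallest $D$ with $\ell D\ge n^{1/4}$. Let $t_{isk}$ be the sum of the responses at the $k$ sample points of $\mathscr C_{isk}$ nearest to $x_i^s$, or at all of them if there are fewer. Define

$$e_{is}=\sum_k\beta_kt_{isk}/k-f(x_i^s).$$

This does not depend on $\tau_i$, and on $\Omega$ it equals $(\hat f_v^{-i}-f)(x_i^s)$.

Reversing $\tau_j$ deletes one sample point and inserts another, so we may take

$$\Gamma_{is,j}=4b\sum_k|\beta_k|k^{-1}\,1\{\text{pair }j\text{ meets }\mathscr C_{isk}\}.$$

For each $k$, a point belongs to at most $5^p(64\ell k+1)$ of the sets $\mathscr C_{isk}$. Also $\sum|\beta_k|\le C\ell$. Hence Lemma 2.2 applies with $a=Cb\ell^2$, and

$$E_\tau\Big[1_\Omega\max_{\mathscr N}\{V(v)-(1+\delta)U(v)\}_+\Big]\le Cb^2\ell^4\delta^{-1}\log(1+\#\mathscr N).$$

Finally, randomize $w$ by (S.2), using (1.5) with $\xi=0$. The mean of $V$ does not decrease. That of $U$ increases by at most $56nb^2/(\ell D^3)\le56b^2\ell^2n^{1/4}$. Since $\log(1+\#\mathscr N)\le Cn^{1/4}$, (2.5) follows. □

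We have proved the following.

**THEOREM 1.** *Under* (C.1) *and* (C.2), *inequality* (1.3) *holds for every design, with $C$ depending only on $\kappa$. Under* (C.1) *and* (C.3), *inequality* (1.4) *holds with $C$ depending only on $\kappa$ and $p$.*

**REMARK 1.** The proof of (1.3) uses only that each $x_i$ has a fixed ordering of the other points. It therefore holds in every metric space, with $\Lambda=1$ for normal errors and $\Lambda\le1+\log n$ otherwise.

## 3. Lower bounds

In this section the errors are independent $N(0,\sigma^2)$, $B$ and $\sigma$ are positive, and $n$ is large in terms of $B/\sigma$. All constants, including those implied by $\asymp$, are absolute. We construct many functions, each of which is reproduced exactly by some monotone weights.

Suppose that the design splits into sets $S_+$, $S_-$ and $Q$, and that there are integers $k_r>m_r\ge1$, $r=1,\dots,d$, with the following properties.

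(D.1) The first $\max_r(k_r+m_r)$ neighbors of a point of $S_+$ lie in $S_+$, and likewise for $S_-$.

(D.2) There is a $\#Q\times d$ matrix $H$ of signs such that, for $x_i\in Q$, the neighbors with ranks in $(k_r-m_r,k_r]$ lie in $S_{H_{ir}}$, and those with ranks in $(k_r,k_r+m_r]$ lie in $S_{-H_{ir}}$.

(D.3) All eigenvalues of $H'H$ are $\asymp n$, and $m_r/k_r\asymp\sigma d/(Bn^{1/2})$.

Write $\mathbf 1_k=ka_k$. For $\theta\in\{0,1\}^d$ define $w^\theta\in\mathscr W$ by

$$w^\theta=\frac1d\sum_{r=1}^d\frac1{k_r}\Big\{\theta_r\mathbf 1_{k_r}+\frac{1-\theta_r}2(\mathbf 1_{k_r-m_r}+\mathbf 1_{k_r+m_r})\Big\}.$$

By (D.2), the $Q\times Q$ block $G$ of $M(w^\theta)$ does not depend on $\theta$. We also require:

(D.4) The row and column sums of $G$ are at most $1/2$.

Set $f^\theta=\pm B$ on $S_\pm$, and determine its values on $Q$ from

$$\mathbf f^\theta=M(w^\theta)\mathbf f^\theta. \tag{3.1}$$

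On $S_\pm$ this equation holds by (D.1). On $Q$ it reads

$$(I-G)\mathbf f_Q^\theta=g_0+(B/d)\,H\operatorname{diag}(m_r/k_r)\,\theta,$$

with $g_0$ free of $\theta$. By (D.4) there is a unique solution. Evaluating (3.1) at a point of $Q$ where $|f^\theta|$ is largest shows that $|f^\theta|\le B$. By (3.1),

$$E_\theta L(w^\theta)=\sigma^2\|w^\theta\|^2\le\sigma^2w_1^\theta\le\sigma^2/\min_rk_r. \tag{3.2}$$

On the other hand, (D.3) and (D.4) give $\|\mathbf f^\theta-\mathbf f^{\theta'}\|^2\asymp\sigma^2\|\theta-\theta'\|^2$. Adjacent values of $\theta$ thus have Kullback divergence at most $C$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) then gives $\max_\theta E_\theta\|\hat\theta-\theta\|^2\ge de^{-C}/4$ for every estimate $\hat\theta$ with values in $\{0,1\}^d$. Given any estimate $\hat{\mathbf f}$, apply this to the index of the nearest $\mathbf f^\theta$. The triangle inequality yields

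$$\max_\theta\ n^{-1}E_\theta\|\hat{\mathbf f}-\mathbf f^\theta\|^2\ge c\sigma^2d/n. \tag{3.3}$$

It remains to find designs with $d$ large.

**A DESIGN IN $R^n$.** Let $\#Q$ be the power of two in $(n/6,n/3]$, and split the other points as evenly as possible. Put

$$d=\lceil(B\log n/\sigma)^{1/2}n^{1/4}\rceil,\qquad\eta=\log n/(20d).$$

Let $H$ consist of $d$ columns of a Hadamard matrix of order $\#Q$. Starting from $t_0=\lceil n^{4/5}\rceil$, set

$$m_r=\lceil\eta t_{r-1}\rceil,\qquad k_r=t_{r-1}+m_r,\qquad t_r=k_r+m_r .$$

Then $m_r/k_r\asymp\eta$, so (D.3) holds. Also $t_d\le t_0(1+3\eta)^d=o(n)$.

Define a symmetric matrix $\Delta$ with zero diagonal as follows. Its entries are 1 within $S_+$ and within $S_-$. Between $Q$ and $S_+\cup S_-$ they are distinct numbers in $(2,3)$, ordered in each row of $Q$ as (D.2) prescribes. This is possible because $t_d=o(n)$. All other off-diagonal entries are 4.

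Let $x_i$ be the $i$th column of $I-s\Delta$. For $i\ne j$,

$$\|x_i-x_j\|^2=2+4s\Delta_{ij}+O(s^2).$$

For small $s>0$, (D.1) and (D.2) therefore hold and $G=0$.

**A DESIGN ON THE LINE.** Let $d\asymp(B/\sigma)^{1/2}n^{1/4}$ be a power of two, $P=2d-1$ and $m=\lfloor n/(11P)\rfloor$. Take the shift register sequence $\chi_j=(-1)^{\operatorname{Tr}\omega^j}$, where $\omega$ generates the multiplicative group of the field with $2d$ elements. It has period $P$. Orthogonality of characters gives $\sum_{j=1}^P\chi_j\chi_{j+s}=-1$ unless $P$ divides $s$.

Place clusters of $m$ points within $1/100$ of the following positions:

$$Q:\ 1,\dots,P;\qquad S_-:\ -6P-j;\qquad S_+:\ 6P+j-\chi_j/4\qquad(1\le j\le5P).$$

Add the remaining points to the leftmost cluster, and arrange that all distances are distinct.

A point of the cluster at $t\in\{1,\dots,P\}$ sees first the rest of $Q$, and then the first $2t$ clusters of $S_+$. Next, for $j=1,\dots,3P$, it sees the pair formed by cluster $j$ of $S_-$ and cluster $j+2t$ of $S_+$. The latter comes first exactly when $\chi_{j+2t}=1$. The first cluster of this pair ends at rank $(P+2t+2j-1)m-1$. Taking $j=P+r-t$, we obtain (D.2) with

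$$m_r=m,\qquad k_r=(3P+2r-1)m-1,\qquad H_{ir}=\chi_{r+t}.$$

Since $k_d+m<5Pm$, (D.1) holds. The matrix $H'H$ has diagonal entries $m(2d-1)$ and other entries $-m$. Its eigenvalues are thus $md$ and $2md$. Together with $m/k_r\asymp1/d$, this gives (D.3). Finally, $G$ has order $Pm$ and entries at most $1/k_1\le1/(3Pm)$, which gives (D.4).

**A RANDOM DESIGN.** Let $\mu$ be uniform on $n$ equal intervals centered at the points just constructed, and let $f^\theta$ be constant on each. Make them so short that every $x$ in interval $i$ sees the intervals in the order $i,i(1),i(2),\dots$. The divergences and the distances between hypotheses are unchanged. Hence (3.3) holds for the integrated loss.

For such an $x$, let $I$ be the union of the first $k$ intervals, and $Z$ the number of sample points in $I$. The sum of $f^\theta$ over the $k$ nearest sample points differs from its sum over the sample points in $I$ by at most $B|Z-k|$. The latter sum has variance at most $B^2k$ and mean within $2B$ of $k[A_k\mathbf f^\theta]_i$, where $A_k$ refers to the fixed design. Since $E(Z-k)^2\le k$,

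$$E\{\hat f_{a_k}(x)-[A_k\mathbf f^\theta]_i\}^2\le(4B+\sigma)^2/k .$$

Now $w^\theta$ is a mixture of vectors $a_k$ with $k\ge cn$. By convexity and (3.1), $E_\theta\mathscr L(w^\theta)\le C(B+\sigma)^2/n$.

These constructions, with (3.2) and (3.3), prove the following.

**THEOREM 2.** *Let the errors be independent $N(0,\sigma^2)$ and let $n\ge n_0(B/\sigma)$. For each row below there are a design and a finite family of functions bounded by $B$ for which both bounds hold. Risk means expected average squared error at the design points in the first two rows, and expected integrated squared error in the third.*

| Design | Maximum risk of any estimate is at least | For each function, some $w\in\mathscr W$ has risk at most |
|---|---|---|
| Fixed, in $R^n$ | $c\sigma^{3/2}(B\log n)^{1/2}n^{-3/4}$ | $\sigma^2n^{-4/5}$ |
| Fixed, in $R^1$ | $c\sigma^{3/2}B^{1/2}n^{-3/4}$ | $C\sigma^2/n$ |
| Random, with a density on $R^1$ | $c\sigma^{3/2}B^{1/2}n^{-3/4}$ | $C(B+\sigma)^2/n$ |

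The last column is negligible compared with the middle one. So the remainders cannot be reduced below these orders by allowing a larger constant in front of the best risk.

**REMARK 2.** Monotonicity is essential. In the first design take $d=\lceil Bn^{1/2}/\sigma\rceil$, and use $d$ consecutive windows of ranks, each with two halves of length $\lfloor n/(7d)\rfloor$. Let $w^\theta$ spread mass $1/d$ evenly over the first half of window $r$ if $\theta_r=1$, and over the second half otherwise. Then (3.1) gives $f^\theta(x_i)=(B/d)\sum_rH_{ir}(2\theta_r-1)$ on $Q$, and (3.3) holds as before. These nonnegative weights have risk $O(\sigma^2/n)$, while every estimate has maximum risk at least $c\sigma Bn^{-1/2}$.

## 4. The limiting weight function

To see which weights are selected, we consider a regular case.

(C.4) The design is the grid of $n=n_1^p$ equally spaced points on the torus $R^p/Z^p$, with $n_1$ odd. The neighbors are $x_{i(j)}=x_i+z_j$, where the $z_j\in(-\frac12,\frac12)^p$ are ordered by length and $z_{2j}=-z_{2j-1}$. The function $f$ is fixed, nonconstant and twice continuously differentiable on the torus, and $\sigma_i=\sigma>0$.

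Constants may now depend on $f,p,\sigma,\kappa$. Put $h_n=n^{4/(p+4)}$, and call $W_n(t)=h_nw_{\lceil h_nt\rceil}$, $t>0$, the *profile* of $w$, with $w_j=0$ for $j\ge n$. It is a probability density. For densities $W$ on $(0,\infty)$ define

$$J(W)=\sigma^2\int W^2+\beta\Big(\int t^{2/p}W\Big)^2,\qquad\beta=\frac{\int(\nabla^2f)^2}{4p^2v_p^{4/p}}>0,$$

where $\nabla^2$ is the Laplacian and $v_p$ is the volume of the unit ball. Let

$$W^*(t)=\frac{p+2}{2t_*}\{1-(t/t_*)^{2/p}\}_+,\qquad t_*^{1+4/p}=\frac{(p+2)(p+4)\sigma^2}{2p\beta}.$$

The derivative of $J$ at $W^*$ is constant on $(0,t_*]$ and larger beyond. Since $J$ is strictly convex, $W^*$ is its unique minimizer. Write

$$R(w)=EL(w)=n^{-1}\|\mathbf f-M(w)\mathbf f\|^2+\sigma^2\|w\|^2 .$$

Under (C.2) and (C.4) we establish two statements.

**(S.4)** We have $h_n\min_{\mathscr W}R\to J(W^*)$ and $h_n\min_kR(a_k)\to\min_{s>0}J(s^{-1}1_{(0,s]})$. Along any sequence of weights with $R(w)/\min_{\mathscr W}R\to1$, the profiles converge to $W^*$ in $L^2$.

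**(S.5)** With probability tending to one, both $L(w)$ and $n^{-1}\{\|\mathbf y-M(w)\mathbf y\|^2-\|\varepsilon\|^2\}$ are within $C\ell^{3/2}\{R(w)/n\}^{1/2}$ of $R(w)$, for all $w\in\mathscr W$.

**PROOF OF (S.4).** For $\omega\in Z^p\setminus\{0\}$, put

$$g_k(\omega)=k^{-1}\sum_{j\le k}\{1-\cos2\pi\langle\omega,z_j\rangle\}\ge0 .$$

The discrete Fourier coefficients $\varphi_n(\omega)$ of $f$ converge to its Fourier coefficients $\varphi(\omega)$. Since $M(w)$ is a convolution, Parseval's identity gives, for any finite set $F$ of such frequencies and all large $n$,

$$n^{-1}\|\mathbf f-M(w)\mathbf f\|^2\ge\sum_{\omega\in F}|\varphi_n(\omega)|^2\Big\{\sum_k\alpha_kg_k(\omega)\Big\}^2. \tag{4.1}$$

If $k\to\infty$ and $k/n\to0$, approximation by Riemann sums gives

$$g_k(\omega)\sim\frac{2\pi^2\|\omega\|^2}{p+2}\Big(\frac k{nv_p}\Big)^{2/p}. \tag{4.2}$$

If $k/n$ has a positive limit, so does $g_k(\omega)$. Consequently $(k/n)^{2/p}\le C_\omega\{g_k(\omega)+1/k\}$ for all $k<n$. Choose $\omega$ with $\varphi(\omega)\ne0$, and note that $\sum\alpha_k/k=w_1\le\|w\|$. By (4.1), for large $n$,

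$$\sum_k\alpha_k\{(k/n)^{2/p}+1/k\}\le CR(w)^{1/2}. \tag{4.3}$$

Consider a sequence of weights with $h_nR(w)$ bounded. Let $\nu_n$ put mass $\alpha_k$ at $k/h_n$, so that $W_n(t)=\int_{s\ge t}s^{-1}d\nu_n(s)$. By (4.3), $\int s^{2/p}d\nu_n$ is bounded. Also

$$\nu_n(0,t]^2/t\le\int W_n^2=h_n\|w\|^2\le C.$$

Hence the $\nu_n$ are tight on $(0,\infty)$. Along a subsequence they converge to some $\nu$, and $W_n$ converges almost everywhere to the corresponding density $W$.

We have $\int t^{2/p}W=\frac p{p+2}\int s^{2/p}d\nu$. Apply Fatou's lemma in (4.1), using (4.2), and then let $F$ increase. The lower limit of $h_n$ times the squared bias is at least $\beta(\int t^{2/p}W)^2$. Likewise $\liminf\int W_n^2\ge\int W^2$. Thus

$$\liminf h_nR(w)\ge J(W). \tag{4.4}$$

If the weights are of the form $a_k$, then $\nu$ is a point mass and $W$ is uniform.

Conversely, let $W$ be $W^*$ or a uniform density on some $(0,s]$, and take $w_j=\int_{(j-1)/h_n}^{j/h_n}W$. The pairing in (C.4) gives $\|\sum_{j\le k}z_j\|\le\|z_k\|$. So the linear term in Taylor's formula contributes $O(w_1)=O(1/h_n)$ to the bias. The quadratic term gives, uniformly in $i$,

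$$h_n^{1/2}[M(w)\mathbf f-\mathbf f]_i=\frac{\nabla^2f(x_i)}{2pv_p^{2/p}}\int t^{2/p}W+o(1).$$

Hence $h_nR(w)\to J(W)$. With (4.4), this proves both limits.

For an asymptotically minimizing sequence, (4.4) forces $W=W^*$, and equality must hold in the separate lower bounds for bias and variance. Therefore $\int W_n^2\to\int(W^*)^2$. Together with convergence almost everywhere, this gives convergence in $L^2$. □

**PROOF OF (S.5).** Let $\mathbf b_k=\mathbf f-A_k\mathbf f$. Taylor's formula gives $\|\mathbf b_k\|\le Cn^{1/2}\{(k/n)^{2/p}+1/k\}$. By (4.3) and summation by parts,

$$\sum_k\alpha_k\|\mathbf b_k\|\le C\{nR(w)\}^{1/2},\qquad\sum_k\alpha_kk^{-1/2}\le\sum_kw_kk^{-1/2}\le C\{\ell R(w)\}^{1/2}. \tag{4.5}$$

Here $\|A_k\|\le1$ and $\|A_k\|_F^2=n/k$. By the sub-Gaussian and Hanson–Wright inequalities, with probability tending to one we have, for all $k$ and $k'$,

$$|\langle\mathbf b_k,\varepsilon\rangle|+|\langle\mathbf b_k,A_{k'}\varepsilon\rangle|\le C\ell\|\mathbf b_k\|,$$

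$$|\langle A_k\varepsilon,\varepsilon\rangle|+|\langle A_k\varepsilon,A_{k'}\varepsilon\rangle-E\langle A_k\varepsilon,A_{k'}\varepsilon\rangle|\le C\ell(n/k)^{1/2}.$$

Expand the two squared norms in (S.5), average these bounds with weights $\alpha_k\alpha_{k'}$, and use (4.5). □

By (S.4), $nR(w)\ge cn^{p/(p+4)}$. The errors in (S.5) are therefore uniformly $o(R(w))$, so that $R(\hat w)/\min_{\mathscr W}R\to1$ in probability.

Finally, let $\tilde M(w)\mathbf y$ be the estimate that counts $x_i$ as its own first neighbor. The $i$th coordinate of $\tilde M(w)\mathbf y-M(w)\mathbf y$ is $\sum_k\alpha_k(y_i-y_{i(k)})/k$. Each map $i\mapsto i(k)$ is a permutation, so this vector has norm at most $2w_1\|\mathbf y\|$. Moreover $h_nw_1^2=\int_0^{1/h_n}W_n^2$, which tends to zero when $W_n\to W^*$ in $L^2$. Evaluating the two limits in (S.4), we arrive at the following.

**THEOREM 3.** *Under* (C.2) *and* (C.4), *the profile of $\hat w$ converges to $W^*$ in $L^2(0,\infty)$, in probability. Also, in probability,*

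$$\frac{L(\hat w)}{\min_{\mathscr W}L(w)}\to1,\qquad\frac{L(\hat w)}{\min_kL(a_k)}\to2^{4/(p+4)}\Big(\frac{p+2}{p+4}\Big)^{(2p+4)/(p+4)}<1 .$$

*The same limits hold with $n^{-1}\|\mathbf f-\tilde M(\hat w)\mathbf y\|^2$ in the numerators.*

**REMARK 3.** The shape $W^*$ and the last constant are those that Samworth (2012) obtained by optimizing a risk expansion. The new point is that (1.2) finds them without being given the shape, the smoothness or the dimension. For $p=1$ and $p=2$ the limits are the quadratic and triangular weight functions that serve as examples in Li (1984).

**REMARK 4.** In a fixed dimension, our bounds for fixed designs differ by a factor $(\log n)^{1/2}$. We have not optimized the logarithm in (1.4), and we do not know whether its leading constant can be 1. Condition (C.2) is stronger than the fourth moment condition that Li used for consistency.

## APPENDIX

**PROOF OF LEMMA 2.1.** We may take $T=1$. The matrix is then the Gram matrix of the columns of

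$$\begin{pmatrix}I-sN\\(1-s^2)^{1/2}N\end{pmatrix}.$$

After a unitary change of basis, $N$ is upper triangular with diagonal $\lambda_1,\dots,\lambda_n$. The first $r-1$ columns then vanish in rows $r$ and $n+r$. So the squared distance of column $r$ from their span is at least

$$|1-s\lambda_r|^2+(1-s^2)|\lambda_r|^2=1+u_r+|\lambda_r|^2,\qquad u_r=-2s\operatorname{Re}\lambda_r .$$

Since $|u_r|\le|\lambda_r|\le1$, this is at least $1+u_r+u_r^2\ge e^{u_r}$. The Gram determinant is the product of these squared distances, and $\sum_ru_r=-2s\operatorname{tr}N=0$. □

**PROOF OF LEMMA 2.2.** We use the entropy method (Boucheron, Lugosi and Massart, 2013, Chapters 4–6). Take $a=1$, and put

$$S=U+V,\qquad\phi_j=|e_{j,1}|+|e_{j,-1}|+\sum_{i,s}\Gamma_{is,j}|e_{is}| .$$

Then $\phi_j\le3$. Also $\sum_j\phi_j^2\le6S$, since $\|\Gamma\|\le1$ by Schur's test. If $Z=xU+x'V$ with $|x|,|x'|\le2$, then

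$$|Z(\tau)-Z(\tau^j)|\le2\{\phi_j(\tau)+\phi_j(\tau^j)\}\le12 .$$

Write $\operatorname{Ent}(Y)=EY\log Y-EY\log EY$. The logarithmic Sobolev inequality on the cube states that

$$\operatorname{Ent}(g^2)\le\tfrac12\sum_jE\{g(\tau)-g(\tau^j)\}^2 .$$

Apply it to $g=e^{tZ/2}$ with $0<t\le1$. The values of $e^{tZ}$ at $\tau$ and $\tau^j$ differ by a factor of at most $e^{12}$. Using the symmetry between $\tau$ and $\tau^j$, we get

$$\operatorname{Ent}(e^{tZ})\le At^2E(Se^{tZ}) \tag{A.1}$$

with an absolute constant $A\ge1$.

First take $Z=S$, and let $\psi(t)=\log Ee^{tS}$. Then (A.1) reads $(\psi/t)'\le A\psi'$. Integrating up to $t_0=1/(2A)$ gives $\psi(t_0)\le2t_0ES$.

Next take $Z=V-(1+\delta)U$. The duality formula for entropy gives

$$t_0E(Se^{tZ})\le\operatorname{Ent}(e^{tZ})+\psi(t_0)Ee^{tZ}.$$

Substituting in (A.1), we find $\operatorname{Ent}(e^{tZ})\le4At^2\,ES\,Ee^{tZ}$ for $0<t\le t_0$. Another integration gives

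$$\log Ee^{tZ}\le tEZ+4At^2ES .$$

Because $e_{is}$ does not depend on $\tau_i$, we have $EU=EV$, and so $EZ=-\delta ES/2$. The choice $t=\delta/(8A)$ finishes the proof. □
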